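# Error bounds without qualification conditions for estimating a distribution function under stochastic ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deride, Royset and Urrea proposed an epi-spline scheme for finding the monotone function closest to one cumulative distribution function (cdf) within distance $\delta$ of another. Under two assumptions, they showed that its cluster points are solutions. We remove both assumptions and prove that, on a grid of mesh $h$, the errors in the minimum value and in the solutions are at most $3h$. The constant for the value is optimal. We then require the estimate to be a cdf. In dimension $m\ge2$ the scheme can then fail on every partition, but only if a marginal of the central cdf has two atoms exactly $2\delta$ apart. A modified scheme, still based on linear programming, returns feasible cdfs for all data, with error $O(1/(n\delta))$ on $O(n)$ intervals per axis. No grid or polynomial degree improves the order $1/n$, and the exponent of $\delta$ cannot be lowered by more than $1/(m-1)$.

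**Keywords:** hypo-distance, Lévy metric, epi-convergence, epi-splines, cumulative distribution functions, error bounds.

## 1 Introduction

Two sources of information about a random vector usually suggest two different cdfs, $F_0$ and $G_0$. One can reconcile them by moving as close to $F_0$ as an ambiguity set around $G_0$ permits. Given a class $\mathscr F$ of functions on a compact rectangle $S\subset\mathbb R^m$, a metric $d$ and a radius $\delta>0$, the task is to

$$\text{minimize } d(F,F_0)\ \text{ over } F\in\mathscr F\ \text{ subject to } d(F,G_0)\le\delta .$$

Deride, Royset and Urrea [3] take $\mathscr F$ to be the nondecreasing upper semicontinuous (usc) functions with values in $[0,1]$. For $d$ they use the hat-distance, a surrogate for the hypo-distance. They discretize by epi-splines and replace $d$ by a computable upper bound $\eta^+$. Their main result [3, Thms. 3 and 4] is that the discrete problems epi-converge, so that cluster points of near-minimizers are solutions. It assumes that the gap between $\eta^+$ and a lower bound $\eta^-$ vanishes (Assumption 1 there) and that a Slater-type condition holds (Assumption 2). It gives no rate, and its solutions need not be cdfs.

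Several related tools are available. The hypo-distance was applied to stochastic ambiguity in [12]. Epi-splines and their approximation error are treated in [11, 9], and [10] obtains epi-convergence of restricted problems when the feasible set is the closure of its interior. Berger and Xu [2] study best finitely supported approximations of a single univariate law in the Lévy metric. Error bounds for ambiguity sets commonly restore feasibility by mixing with a Slater point, an idea due to Robinson [7]; see [4] for moment sets and [13, App. E] for distances that are convex in one argument. The hat-distance is not convex in this sense, and mixing alone does not suffice. Its balls consist of the functions between two monotone envelopes. The literature on probability boxes [5] shows that multivariate cdfs within such envelopes are delicate to handle. We know of no earlier error bound for the scheme of [3].

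We obtain three results.

1. The scheme of [3] converges without either assumption. On a grid of mesh $h\le\delta/2$, its minimum value is within $3h$ of the true one, and its $\varepsilon$-minimizers are within $\varepsilon+3h$ of true minimizers (Theorem 1). A linear bound on the minimum value also holds for the hypo-distance itself (Theorem 2).
2. When the estimate must be a cdf, the error is controlled by an explicit modulus of the marginals of $G_0$. The modulus vanishes with $h$ unless $2\delta$ is the distance between two atoms of one marginal (Theorem 3). In that exceptional case the scheme can fail.
3. A grid built from shifted quantiles of $G_0$, combined with exact evaluation of the distance, removes the exception (Theorem 4).

Theorem 5 shows that the last two bounds have optimal order for each fixed small $\delta$. Between the upper and lower bounds there remains a factor of order $\delta^{-1/(m-1)}$, which we do not close.

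Section 2 collects the facts we need about distances, epi-splines and cdfs. Section 3 states the problems and proves the error bounds. Section 4 gives the examples that establish sharpness.

## 2 Preliminaries

We use the setting of [3, Sec. 3]. Let $S=\prod_{i=1}^m[\alpha_i,\beta_i]$ contain $0$, with $\alpha_i<\beta_i$, and let $\rho\ge1$ satisfy $S\subset[-\rho,\rho]^m$. Norms are maximum norms. Inequalities and minima $\wedge$ of vectors are componentwise. For a scalar $r$, we write $x+r$ for $x+r\mathbf 1$, and $r_+=\max\{r,0\}$. The function $\iota_A$ is $0$ on $A$ and $+\infty$ elsewhere.

Let $\mathscr F$ be the set of nondecreasing usc functions $f:S\to[0,1]$. We extend each of them to $\mathbb R^m$ by setting $f(x)=f(x\wedge\beta)$ if $x\ge\alpha$, and $f(x)=0$ otherwise.

### 2.1 Distances between monotone usc functions

By [3, Eq. (9)], the hat-distance $d(f,g)$ with truncation radius $\rho$ is the least $r\ge0$ such that

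$$f(x)\le g(x+r)+r\quad\text{and}\quad g(x)\le f(x+r)+r\qquad\text{for all }x\in S.$$

These inequalities then hold on all of $\mathbb R^m$. Thus

$$d(f,g)\le r\iff g(x-r)-r\le f(x)\le g(x+r)+r\quad\text{for all }x\in\mathbb R^m. \tag{1}$$

This is the Lévy metric, and it is at most $1$. For $(x,t)\in S\times\mathbb R$, let $D_f(x,t)$ be the distance from $(x,t)$ to the hypograph of $f$. For $r\ge0$,

$$D_f(x,t)\le r\iff f(x+r)+r\ge t. \tag{2}$$

Hence $d$ is the Hausdorff distance between hypographs, a classical description of the Lévy metric [6]. The hypo-distance is

$$dl(f,g)=\int_0^\infty dl_\tau(f,g)e^{-\tau}\,d\tau,\qquad dl_\tau(f,g)=\max_{z\in S\times\mathbb R,\ \|z\|\le\tau}|D_f(z)-D_g(z)|.$$

We have $dl_\tau\le d$, with equality for $\tau\ge\rho$, because hypographs differ only within $S\times[0,1]$. Therefore $e^{-\rho}d\le dl\le d$, and $d$ metrizes hypo-convergence. The space $(\mathscr F,d)$ is compact; see [3, Sec. 3] and [8, Ch. 4].

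### 2.2 Partitions and epi-splines

A *box partition* is a finite family of disjoint open boxes $\prod_i(l_i^k,u_i^k)$ whose closures have union $S$. Its *mesh* $h$ is the longest side of a box. Since $S$ is compact, the infinite refinements of [3] are the sequences of partitions whose meshes tend to $0$. An *epi-spline* of order $p$ is a polynomial of degree at most $p$ on each box. At every other point it equals the largest limit of the adjacent pieces.

A *grid* is a box partition obtained by dividing each axis at finitely many *breakpoints*. Its *cells* are the sets $\prod_i[l^k_i,u^k_i)$, with the right endpoint included when $u_i^k=\beta_i$. For $x\in S$, let $l(x)$ be the lower corner of the cell containing $x$. A *step function* is a nondecreasing function $S\to[0,1]$ that is constant on cells. Step functions belong to $\mathscr F$ and are epi-splines of every order.

For a box partition, [3] defines $\eta^+(f,g)$ as the least $\eta\ge0$ such that

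$$f(u^k)\le g(l^k+\eta)+\eta\quad\text{and}\quad g(u^k)\le f(l^k+\eta)+\eta\qquad\text{for all }k.$$

Replacing $u^k$ by $l^k$ defines $\eta^-(f,g)$. The first inequality below is from [3, Thm. 1]. The second needs no Lipschitz continuity.

**Proposition 1.** *For every box partition and all $f,g\in\mathscr F$,*
$$d(f,g)\le\eta^+(f,g)\le d(f,g)+h.$$

*Proof.* If $\eta=\eta^+(f,g)$ and $l^k\le x\le u^k$, then $f(x)\le f(u^k)\le g(l^k+\eta)+\eta\le g(x+\eta)+\eta$. If $r=d(f,g)$, then $f(u^k)\le g(u^k+r)+r\le g(l^k+r+h)+r$. The same inequalities hold with $f$ and $g$ exchanged. ∎

**Remark 1.** Assumption 1 of [3] requires $\eta^+(f^\nu,F_0)-\eta^-(f^\nu,F_0)\to0$ along the refinement, for every convergent sequence $f^\nu$. It has to be bypassed, because it fails even for smooth $F_0$. Let $m\ge2$, let $F_0$ be the uniform cdf on $S$, and let $f$ equal $1$ on the face $x_1=\beta_1$ and $F_0$ elsewhere. No lower corner lies on that face. Hence $\eta^-(f,F_0)=0$ on every partition, while $\eta^+(f,F_0)\ge d(f,F_0)>0$.

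### 2.3 Intersections of balls

Part (a) below says that $\mathscr F$ has the ball intersection property of Aronszajn and Panitchpakdi [1]. Its proof adapts the usual envelope argument for $\ell^\infty$. Part (b) is a discrete counterpart.

**Proposition 2.** *Let $f_1,\dots,f_J\in\mathscr F$ and $r_1,\dots,r_J\ge0$.*

*(a) If $d(f_i,f_j)\le r_i+r_j$ for all $i,j$, then some $f\in\mathscr F$ satisfies $d(f,f_j)\le r_j$ for all $j$.*

*(b) Consider a grid of mesh $h$. If $r_j\ge2h$ and $d(f_i,f_j)\le r_i+r_j-3h$ for all $i,j$, then some step function $s$ satisfies $\eta^+(s,f_j)\le r_j$ for all $j$.*

*If $f_j(\beta)=1$ for all $j$, one can also take $f(\beta)=s(\beta)=1$.*

*Proof.* (a) For $x\in S$ put
$$f(x)=\min\Big\{1,\ \min_j\big[f_j(x+r_j)+r_j\big]\Big\}.$$
Then $f\in\mathscr F$ and $f(x)\le f_j(x+r_j)+r_j$. Fix $i$ and let $y=(x+r_i)\wedge\beta$. For each $j$,
$$f_j(y+r_j)+r_j+r_i=f_j(x+r_i+r_j)+r_i+r_j\ge f_i(x).$$
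Hence $f(x+r_i)+r_i\ge f_i(x)$.

(b) Obtain $\pi(x)$ from $l(x)$ by moving each coordinate to the preceding breakpoint, or leaving it at $\alpha_i$ if there is none. The map $\pi$ is nondecreasing and constant on cells. It satisfies $\pi(x)\ge x-2h$ and $\pi(u^k)\le l^k$. Let $s=f\circ\pi$, with $f$ as in (a). Then
$$s(u^k)\le f(l^k)\le f_j(l^k+r_j)+r_j.$$
Fix $i$ and let $y=(l^k+r_i)\wedge\beta$. Since $r_j\ge2h$,
$$\pi(y)+r_j\ge(l^k+r_i+r_j-2h)\wedge\beta\ge(u^k+r_i+r_j-3h)\wedge\beta .$$
It follows that $f_j(\pi(y)+r_j)+r_j+r_i\ge f_i(u^k)$ for all $j$. Thus $s(l^k+r_i)+r_i\ge f_i(u^k)$.

The last assertion follows from the formula for $f$ and from $\pi(\beta)+r_j\ge\beta$. ∎

Applying (a) to $f$ and $G_0$ with radii $r$ and $\delta-r$ shows that Assumption 2 of [3] always holds in $\mathscr F$.

### 2.4 Cumulative distribution functions

Let $\mathscr D\subset\mathscr F$ be the set of cdfs of probability measures on $S$. Their extensions are the usual cdfs on $\mathbb R^m$. If $X$ and $Y$ have cdfs $F$ and $G$, then (1) gives

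$$\Pr(\|X-Y\|>r)\le r\ \Longrightarrow\ d(F,G)\le r. \tag{3}$$

Likewise, $d$ is bounded by the Prokhorov metric, so $\mathscr D$ is compact. If $G$ has marginal cdfs $G_1,\dots,G_m$, a union bound gives

$$G(y)-G(x)\le\sum_{i=1}^m\big(G_i(y_i)-G_i(x_i)\big)_+ . \tag{4}$$

For cdfs, (1) and (4) extend to infinite coordinates by taking limits.

## 3 Existence and approximation

Fix $F_0,G_0\in\mathscr D$ and $\delta\in(0,1]$. We express our estimates through the following notion.

**Definition 1.** Let $\varphi,\tilde\varphi:\mathscr F\to[0,\infty]$. We say that $\tilde\varphi$ *approximates $\varphi$ within $\kappa$* if $\tilde\varphi\ge\varphi$ and, for each $f$ with $\varphi(f)<\infty$, there is $s$ such that
$$d(s,f)\le\kappa\qquad\text{and}\qquad\tilde\varphi(s)\le\varphi(f)+\kappa .$$

**Proposition 3.** *Let $\varphi$ be lower semicontinuous and finite somewhere, and let $\varphi^\nu$ approximate it within $\kappa^\nu$. Then $\varphi$ has a minimizer and*
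$$0\le\inf\varphi^\nu-\min\varphi\le\kappa^\nu .$$
*The set $\{\varphi^\nu<\infty\}$ is contained in $\{\varphi<\infty\}$ and lies within Hausdorff distance $\kappa^\nu$ of it. If $\kappa^\nu\to0$, then $\varphi^\nu$ epi-converges to $\varphi$. If also $\varepsilon^\nu\to0$, every cluster point of $\varepsilon^\nu$-minimizers of $\varphi^\nu$ minimizes $\varphi$.*

*Proof.* A minimizer exists by compactness, and the two estimates follow directly from Definition 1. If $f^\nu\to f$, then $\liminf\varphi^\nu(f^\nu)\ge\liminf\varphi(f^\nu)\ge\varphi(f)$. The functions $s$ in Definition 1 supply recovery sequences. Finally, an $\varepsilon^\nu$-minimizer $f^\nu$ satisfies $\varphi(f^\nu)\le\min\varphi+\kappa^\nu+\varepsilon^\nu$, and lower semicontinuity gives the last claim. ∎

### 3.1 Monotone estimates

Let $\mathcal R^\nu$ be a box partition, and let $\mathscr F^\nu$ consist of its epi-splines of order $1$ that belong to $\mathscr F$. The next two problems are those of [3].

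**Problem 1.** Minimize $d(F,F_0)$ over $F\in\mathscr F$ subject to $d(F,G_0)\le\delta$.

**Problem 2.** Minimize $\eta^+(F,F_0)$ over $F\in\mathscr F^\nu$ subject to $\eta^+(F,G_0)\le\delta$, with $\eta^+$ computed on $\mathcal R^\nu$.

Let $\varphi$ and $\varphi^\nu$ be their objective functions, set to $+\infty$ at infeasible points.

**Theorem 1.** *Let $\mathcal R^\nu$ be a grid of mesh $h\le\delta/2$. Then:*

*(a) $\varphi^\nu$ approximates $\varphi$ within $3h$.*

*(b) $\min\varphi=(d(F_0,G_0)-\delta)_+$ and $0\le\inf\varphi^\nu-\min\varphi\le3h$.*

*(c) Every $\varepsilon$-minimizer of $\varphi^\nu$ is within $\varepsilon+3h$ of a minimizer of $\varphi$. Every minimizer of $\varphi$ is within $3h$ of a $3h$-minimizer of $\varphi^\nu$.*

*Proof.* (a) Proposition 1 gives $\varphi^\nu\ge\varphi$. Let $d(f,G_0)\le\delta$. Apply Proposition 2(b) to $f$, $F_0$, $G_0$ with the radii
$$3h,\qquad d(f,F_0)+3h,\qquad\delta .$$
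Its hypotheses hold because $d(f,G_0)\le\delta$ and $d(F_0,G_0)\le d(f,F_0)+\delta$. The resulting step function $s$ satisfies $\varphi^\nu(s)\le\varphi(f)+3h$ and $d(s,f)\le\eta^+(s,f)\le3h$.

(b) Put $v=(d(F_0,G_0)-\delta)_+$. The triangle inequality gives $\varphi\ge v$. Proposition 2(a), applied to $F_0,G_0$ with radii $v,\delta$, shows that $v$ is attained. The estimate follows from (a).

(c) An $\varepsilon$-minimizer $s$ satisfies $d(s,G_0)\le\delta$ and $d(s,F_0)\le v+\varepsilon+3h$. Proposition 2(a), applied to $s,F_0,G_0$ with radii $\varepsilon+3h,\ v,\ \delta$, produces the required minimizer. The second claim follows from (a) and $\inf\varphi^\nu\ge v$. ∎

By Proposition 3, the conclusions of [3, Thms. 3 and 4] therefore hold for all data along any grids with vanishing mesh. This includes the convergence of the sets $\{\eta^+(\cdot,G_0)\le\delta\}$, which lie between the two feasible sets.

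For partitions other than grids, the only requirement is the density of the spaces $\mathscr F^\nu$, which the proof in [3] also uses.

**Corollary 1.** *Let $\mathcal R^\nu$ be box partitions with meshes $h^\nu\to0$, and let $a^\nu=\sup_{f\in\mathscr F}\inf_{s\in\mathscr F^\nu}d(f,s)$. If $a^\nu<a\le\delta-h^\nu$, then $\varphi^\nu$ approximates $\varphi$ within $2(a+h^\nu)$. Moreover, $\varphi^\nu$ epi-converges to $\varphi$ for all $F_0,G_0,\delta$ if and only if $a^\nu\to0$.*

*Proof.* Let $d(f,G_0)\le\delta$. Proposition 2(a) gives $g$ with $d(g,f)\le a+h^\nu$ and $d(g,G_0)\le\delta-a-h^\nu$. Choose $s\in\mathscr F^\nu$ with $d(s,g)\le a$. By Proposition 1, $\eta^+(s,G_0)\le\delta$ and $\eta^+(s,F_0)\le d(f,F_0)+2(a+h^\nu)$. This proves the bound and the sufficiency of $a^\nu\to0$.

For $\delta=1$, the function $\varphi$ is finite everywhere. Epi-convergence then forces $\inf_{s\in\mathscr F^\nu}d(f,s)\to0$ for each $f$. This convergence is uniform because the functions involved are $1$-Lipschitz and $\mathscr F$ is compact. ∎

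The problem first posed in [3] uses the hypo-distance and is not covered by the convergence theorems there. Let $\bar\varphi(f)=dl(f,F_0)$ if $dl(f,G_0)\le\delta$, and $\bar\varphi(f)=\infty$ otherwise.

**Theorem 2.** *On a grid of mesh $h\le\delta$, the function $\bar\varphi+\iota_{\mathscr F^\nu}$ approximates $\bar\varphi$ within $(1+e^\rho)h$.*

*Proof.* Let $dl(f,G_0)\le\delta$ and put $r=(d(f,G_0)-e^\rho h)_+$. Proposition 2(a) gives $g$ with $d(g,f)\le e^\rho h$ and $d(g,G_0)\le r$. Let $f'\in\mathscr F$ be the pointwise median of $f$, $g$ and $G_0$. At each point it lies between any two of them. By (1), $d(f',f)\le e^\rho h$ and $d(f',G_0)\le r$.

By (2), $D_{f'}$ lies between $D_f$ and $D_{G_0}$. Thus $dl_\tau(f',G_0)\le dl_\tau(f,G_0)$ for all $\tau$. If $r>0$, the decrease is at least $e^\rho h$ for $\tau\ge\rho$, so $dl(f',G_0)\le\delta-h$. If $r=0$, then $f'=G_0$ and the same inequality holds.

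Let $s$ equal $f'(u^k)$ on the $k$th cell. Then $f'\le s\le f'(\cdot+h)$, so $d(s,f')\le h$. Since $dl\le d$, the step function $s$ meets the requirements of Definition 1. ∎

### 3.2 Distribution functions on a prescribed grid

**Problem 3.** Minimize $d(F,F_0)$ over $F\in\mathscr D$ subject to $d(F,G_0)\le\delta$.

Its objective function is $\psi=\varphi+\iota_{\mathscr D}$. A solution exists because $\mathscr D$ is compact and $G_0$ is feasible. Restricting Problem 2 to cdfs gives $\psi^\nu=\varphi^\nu+\iota_{\mathscr D}$.

For $m=1$ we have $\mathscr D=\{f\in\mathscr F:f(\beta)=1\}$. Theorem 1 then holds for $\psi$ and $\psi^\nu$, by the last assertion of Proposition 2. For $m\ge2$, a minimum of cdfs need not be a cdf, and a different construction is required. Let $\mu_1,\dots,\mu_m$ be the marginal laws of $G_0$, with cdfs $G_1,\dots,G_m$.

**Definition 2.** The radius $\delta$ is *resonant* if some $\mu_i$ has two atoms at distance $2\delta$. For $r>0$, the *resonance modulus* is $\omega(r)=\sum_i\omega_i(r)$, where
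$$\omega_i(r)=\sup_{t\in\mathbb R}\min\big\{\mu_i((t-\delta-r,\,t-\delta+r]),\ \mu_i((t+\delta-r,\,t+\delta+r])\big\}.$$

At most countably many radii are resonant. Moreover, $\omega(r)\to0$ as $r\downarrow0$ if and only if $\delta$ is not resonant. Indeed, suppose both intervals have mass at least $c>0$ along sequences $r_k\downarrow0$ and $t_k$. Then $t_k$ has a cluster point $t$, and both $t-\delta$ and $t+\delta$ are atoms. The converse is immediate.

**Proposition 4.** *Let $F\in\mathscr D$ satisfy $d(F,G_0)\le\delta$, and let $0<r\le\delta$. There is $F'\in\mathscr D$ with*
$$d(F',G_0)\le\delta-r\qquad\text{and}\qquad d(F',F)\le\frac{r+\omega(r)}{\delta}.$$

*Proof.* Write $\omega_i=\omega_i(r)$ and $\omega=\omega(r)$. We first construct nondecreasing right-continuous maps $T_i$ such that

$$G_i(T_i(t)-\delta)\ge G_i(t-\delta+r)-\omega_i,\qquad G_i(T_i(t)+\delta)\le G_i(t+\delta-r)+\omega_i . \tag{5}$$

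Let $T_i(t)$ be the least $z\ge t-r$ with $G_i(z-\delta)\ge G_i(t-\delta+r)-\omega_i$. It exists, lies in $[t-r,t+r]$, and is nondecreasing in $t$. If the first interval in Definition 2 has mass at most $\omega_i$, then $T_i(t)=t-r$ and the second inequality in (5) is trivial. Otherwise the second interval has mass at most $\omega_i$, and that inequality follows from $T_i(t)\le t+r$.

Replace $T_i$ by its right-continuous version. This preserves (5), because $G_i$ is right-continuous. Then reset $T_i(t)=-\infty$ for $t<\alpha_i$ and $T_i(t)=+\infty$ for $t\ge\beta_i$. This also preserves (5), since $G_i(t-\delta+r)=0$ in the first case and $G_i(t+\delta-r)=1$ in the second.

Let $X$ have cdf $F$, and put $Y_i=\min\{t:T_i(t)\ge X_i\}$. Then $Y\in S$ and $\|Y-X\|\le r$. The cdf of $Y$ is $H(x)=F(T_1(x_1),\dots,T_m(x_m))$. By (1), (4) and (5),
$$G_0(x-\delta+r)-\delta-\omega\le H(x)\le G_0(x+\delta-r)+\delta+\omega .$$
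Set $F'=(1-\lambda)H+\lambda G_0$ with $\lambda=(r+\omega)/(\delta+\omega)$. Then $(1-\lambda)(\delta+\omega)=\delta-r$, and $G_0(x)$ lies between $G_0(x-\delta+r)$ and $G_0(x+\delta-r)$. Hence (1) gives $d(F',G_0)\le\delta-r$. By (3), $d(F',F)\le\max\{r,\lambda\}\le(r+\omega)/\delta$. ∎

**Theorem 3.** *On a grid of mesh $h\le\delta/2$, the function $\psi^\nu$ approximates $\psi$ within*
$$\frac{4h+\omega(2h)}{\delta}.$$
*In particular, if $\delta$ is not resonant, all conclusions of Proposition 3 hold as $h\to0$.*

*Proof.* Proposition 1 gives $\psi^\nu\ge\psi$. For a feasible $F$, take $F'$ from Proposition 4 with $r=2h$. Let $X'$ have cdf $F'$, and let $s$ be the cdf of $l(X')$. Then $s$ is a step function and $d(s,F')\le h$. By Proposition 1, $\eta^+(s,G_0)\le\delta$. Both $d(s,F)$ and $\eta^+(s,F_0)-d(F,F_0)$ are at most $2h+(2h+\omega(2h))/\delta$. The claim follows since $\delta\le1$. ∎

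The error is $O(h)$ if the marginals of $G_0$ have bounded densities. It is also $O(h)$ if $G_0$ is an empirical cdf and $\delta$ is not resonant, since $\omega(2h)$ is then zero for small $h$.

### 3.3 Distribution functions on an adapted grid

Let $L=\max_i(\beta_i-\alpha_i)$, let $n$ be a positive integer, and put $q_{ij}=\min\{t:G_i(t)\ge j/n\}$ for $1\le j<n$. The *adapted grid* has the following breakpoints on axis $i$:

- the points $\alpha_i+j(\beta_i-\alpha_i)/n$ for $0\le j\le n$;
- those points $q_{ij}-\delta$ that lie in $[\alpha_i,\beta_i]$.

It has fewer than $2n$ intervals per axis and does not depend on $F_0$.

**Problem 4.** Minimize $d(s,F_0)$ over the step functions $s\in\mathscr D$ on the adapted grid, subject to $d(s,G_0)\le\delta$.

Such a function is described by probabilities $p_k$ at the corners $l^k$. Let $Y$ have cdf $G\in\mathscr D$. Applying (1) cell by cell shows that $d(s,G)\le\eta$ if and only if, for every $k$,
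$$\Pr\big(Y_i<u_i^k-\eta\text{ for all }i\text{ with }u_i^k<\beta_i\big)-\eta\ \le\sum_{j:\,l^j\le l^k}p_j\ \le\ G(l^k+\eta)+\eta .$$
As in [3], the problem can therefore be solved by bisection on $\eta$, with one linear feasibility problem per step. Let $\hat\psi^n$ be its objective function, set to $+\infty$ at infeasible points.

**Theorem 4.** *For all $F_0,G_0\in\mathscr D$, all $\delta\in(0,1]$ and all $n\ge L/\delta$, the function $\hat\psi^n$ approximates $\psi$ within*
$$\min\Big\{2\delta,\ \frac{\max\{L,\,m/\delta\}}{n}\Big\}.$$
*In particular, all conclusions of Proposition 3 hold as $n\to\infty$.*

*Proof.* Clearly $\hat\psi^n\ge\psi$. Let $F$ be feasible for Problem 3, and let $X$ and $Y$ have cdfs $F$ and $G_0$. Denote the cdfs of $l(X)$ and $l(Y)$ by $\tilde F$ and $\tilde G$. The mesh is at most $L/n\le\delta$, so
$$\tilde F\ge F,\qquad G_0\le\tilde G\le G_0(\cdot+\delta).$$

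The open interval $(l_i^k+\delta,u_i^k+\delta)$ contains none of the quantiles $q_{ij}$, so its $\mu_i$-mass is at most $1/n$. Also, $\mu_i$ has no mass at $\beta_i+\delta$. Hence (1) and (4) give, for every $y$ in the $k$th cell,
$$F(y)\le G_0(y+\delta)+\delta\le G_0(l^k+\delta)+\delta+m/n .$$
The value of $\tilde F$ on a cell is the supremum of $F$ over that cell. Thus $\tilde F\le G_0(\cdot+\delta)+\delta+m/n$.

Put $s=(1-\lambda)\tilde F+\lambda\tilde G$ with $\lambda=m/(m+n\delta)$. Since $(1-\lambda)(\delta+m/n)=\delta$,
$$G_0(\cdot-\delta)-\delta\le(1-\lambda)F+\lambda G_0\le s\le G_0(\cdot+\delta)+\delta .$$
So $s$ is feasible for Problem 4. By (3), $d(s,F)\le\max\{L/n,\lambda\}$. Also $d(s,F)\le2\delta$, as both functions are within $\delta$ of $G_0$. The triangle inequality gives the bound on the objective. ∎

## 4 Examples

Throughout this section, $S=[0,1]^m$.

### 4.1 Two point masses

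The constant $3$ in Theorem 1(a) and (b) is optimal in every dimension. Take a uniform grid of mesh $h\le1/6$ and let $\delta=2h$. Let $F_0$ and $G_0$ be the cdfs of point masses at $h\mathbf 1$ and $(3h+h^2)\mathbf 1$. Then $d(F_0,G_0)=2h+h^2$ and $\min\varphi=h^2$.

Let $s$ be feasible for Problem 2, and put $g(t)=s(t\mathbf 1)$. The constraint on the box $(h,2h)^m$ gives $g(2h)\le G_0(3h\mathbf 1)+\delta=2h$. The function $g$ is nondecreasing, takes values in $[0,1]$, and is affine on $[2h,3h)$. Hence
$$g(t)\le2h+(t-2h)_+/h\qquad\text{for }t<3h.$$
For $\eta=\eta^+(s,F_0)$, the box $(0,h)^m$ gives $1\le g(\eta)+\eta$. Thus either $\eta\ge3h$ or $(\eta-2h)_+\ge h(1-5h)>0$. In both cases $\eta\ge3h-5h^2$, and so
$$\inf\varphi^\nu-\min\varphi\ge3h-6h^2 .$$

### 4.2 A resonant radius

Let $m\ge2$ and $\delta\le1/8$. In this subsection, $(t,y)$ stands for the point $(t,y,\dots,y)$. Define two laws, each with two atoms of mass $1/2$:

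- $G_0$ has atoms at $(\frac12-\delta,\frac14)$ and $(\frac12+\delta,\frac34)$;
- $F_0$ has atoms at $(\frac12,\frac14)$ and $(\frac12-2\delta,\frac34)$.

If either cdf is positive at $x$, the other is positive at $x+\delta$. If either equals $1$ at $x$, the other equals $1$ at $x+\delta$. Therefore $d(F_0,G_0)\le\delta$, and $F_0$ is the unique solution of Problem 3.

**Proposition 5.** *On every box partition, every $F\in\mathscr D$ with $\eta^+(F,G_0)\le\delta$ satisfies $d(F,F_0)\ge\delta$.*

*Proof.* Since $F$ is a cdf, $W(t)=F(t,1)-F(t,\frac12)$ is nondecreasing. Some box has $l_1^k<\frac12\le u_1^k$ and $u_i^k=1$ for all $i\ge2$. For this box,
$$F(\tfrac12,1)\le F(u^k)\le G_0(l^k+\delta)+\delta\le\tfrac12+\delta.$$
Proposition 1 and (1) give $F(\frac12,\frac12)\ge\frac12-\delta$. So $W(\frac12)\le2\delta$.

Suppose that $\eta=d(F,F_0)<\delta$. By (1), $F(\frac12-\delta,1)\ge\frac12-\eta$ and $F(\frac12-\delta,\frac12)\le\eta$. Then $W(\frac12-\delta)\ge\frac12-2\eta>2\delta$, a contradiction. ∎

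Thus the scheme of [3], restricted to cdfs, never improves on the trivial estimate $G_0$ in this example, and the nonresonance hypothesis in Theorem 3 cannot be dropped. The same proof applies when $d(F,G_0)<\delta$, since (1) then gives $F(\frac12,1)\le\frac12+\delta$. Hence Assumption 2 of [3] can fail in $\mathscr D$, although it always holds in $\mathscr F$.

### 4.3 A checkerboard

**Theorem 5.** *Let $m\ge2$ and $0<\delta\le6^{-m}$. Put $\theta=1-\frac1{m-1}$ and $c_m=10^{-m}/m$.*

*(a) For every $n$ there are $F_0,G_0\in\mathscr D$ with $\min\psi=0$ and the following property. If $F$ is feasible for Problem 3 and is an epi-spline of any order, on any grid with at most $n$ intervals per axis, then*
$$d(F,F_0)\ge c_m\min\Big\{\delta,\frac1{n\delta^\theta}\Big\}.$$

*(b) For every random variable $Z$ with values in $[0,\delta/2]$ there are $F_0,G_0\in\mathscr D$ with $\min\psi=0$ such that, on each uniform grid of mesh $h\le\delta/2$,*
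$$\inf\psi^\nu\ge c_m\min\Big\{\delta,\frac{\omega(2h)}{\delta^\theta}\Big\},\qquad\omega(2h)\ge\max\Big\{2h,\ \frac\delta2\Pr(Z\le2h)\Big\}.$$
*If $Z$ has no atoms, then $\delta$ is not resonant.*

*Proof.* We construct a feasible $F_0$ at which many constraints are active, with alternating signs. Discretization tightens all the upper constraints among them. The accumulated loss is then visible in far fewer values of the cdf.

*Step 1: the checkerboard.* Write points of $S$ as $(t,w)$ with $w\in[0,1]^p$ and $p=m-1$. Let $N$ be the largest odd integer with $3\delta(2N)^p\le1$. Then $N\ge3$ and $6N\delta\le1$. By maximality, $N\ge\frac35(N+2)\ge\delta^{-1/p}/10$. Thus

$$N^{m-2}\ge10^{2-m}\delta^{-\theta}. \tag{6}$$

For $j\in\{1,\dots,N\}^p$, define the site $w^j=(j-\frac12)/N$ and the sign $\sigma_j=-\prod_i(-1)^{j_i-1}$, with the exception $\sigma_{(N,\dots,N)}=0$. Each of the signs $+1$ and $-1$ occurs $K=(N^p-1)/2$ times. On $[0,1]$ and $[0,1]^p$, respectively, put
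$$\chi(v)=\sum_{a=1}^N(-1)^{a-1}1_{\{v\le a/N\}},\qquad\zeta(w)=1-\prod_{i=1}^p\chi(w_i)=\sum_j\sigma_j1_{\{w\le j/N\}}.$$
Both functions take values in $\{0,1\}$, and $\chi(w^j_i)=1$ exactly when $j_i$ is odd.

Let $E$ be the signed measure on the sites determined by $E(\{w\le j/N\})=\frac32\delta\sigma_j$. Each atom of $E$ is an alternating sum of at most $2^p$ of these numbers. So the total variation of $E$ is at most $\frac32\delta(2N)^p\le\frac12$. Let $E^\pm$ be its positive and negative parts, and write $E^\pm(w)$ for their distribution functions. Then $|E^+(w)-E^-(w)|\le\frac32\delta$ for all $w$.

*Step 2: the data.* For a random variable $Z$ with values in $[0,\delta/2]$, let
$$B=\frac\delta2\sum_{a=0}^{\lfloor1/\delta\rfloor-1}\operatorname{law}(a\delta+Z).$$
This measure has mass at most $\frac12$. Its distribution function satisfies $B(t+\delta)=B(t)+\delta/2$ for $0\le t\le\frac34$. Put $\gamma=\delta/(4m)$, and define two probability measures as follows.

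- Both contain a copy of $B$ on the line $w=w^{\mathbf 1}$.
- $G_0$ contains $E^-$ in the slice $t=\delta$ and $E^+$ in the slice $t=\frac34$.
- $F_0$ contains $E^-$ in the slice $t=\frac34$. It contains the atom of $E^+$ at $w^j$ in the slice $t=\delta/2+2i\gamma$, where $i$ is the first index with $j_i$ even, or $i=1$ if there is none.
- Both place their remaining mass at $(\frac34,w^{\mathbf 1})$.

The slices $t=\delta/2+2i\gamma$ lie strictly between $\delta/2$ and $\delta$. The two cdfs agree unless $\delta/2<t<\frac34$ and $w\ge w^{\mathbf 1}$. In that region,
$$F_0(t,w)\le B(t)+E^+(w)\le B(t+\delta)+E^-(w)+\delta\le G_0(t+\delta,w)+\delta .$$
The same chain holds after exchanging $F_0$ with $G_0$ and $E^+$ with $E^-$. Therefore $d(F_0,G_0)\le\delta$ and $\min\psi=0$.

The coordinates of the sites are at least $3\delta$ away from the multiples of $1/N$. Hence, for $2\delta\le t\le\frac12$,

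$$G_0\big((t,j/N)\pm\delta\big)\pm\delta=B(t)+E^-(j/N)\pm\tfrac32\delta . \tag{7}$$

*Step 3: the effect of tighter upper constraints.* Let $F$ be feasible for Problem 3. Suppose that, for some $u\in[2\delta,\frac12]$ and $b\ge0$,

$$F(u,j/N)\le B(u)+E^-(j/N)+\tfrac32\delta-b\qquad\text{for all }j. \tag{8}$$

We claim that

$$d(F,F_0)\ge\frac{\min\{\delta,\ N^{m-2}b\}}{4m}. \tag{9}$$

Use (8) where $\sigma_j=1$, and the lower bound from (1) and (7) where $\sigma_j=-1$. Since $\sum_j\sigma_j=0$,

$$\int_{\{t\le u\}}\zeta\,dF=\sum_j\sigma_jF(u,j/N)\le\sum_j\sigma_j\big(E^-(j/N)+\tfrac32\delta\sigma_j\big)-Kb=\int\zeta\,dE^+-Kb. \tag{10}$$

Let $t_i=\delta/2+(2i+1)\gamma$ for $0\le i\le p$, so that $t_p=\delta-\gamma$. Define
$$\xi(t,w)=\sum_{i=1}^p1_{\{t_{i-1}<t\le t_i\}}\big(1-\chi(w_i)\big).$$
Then $\xi\le\zeta\,1_{\{t\le u\}}$. The placement of $E^+$ in $F_0$ gives $\int\xi\,dF_0=\int\zeta\,dE^+$. So (10) implies
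$$\int\xi\,dF_0-\int\xi\,dF\ge Kb .$$

On $S$, the function $\xi$ is a sum, with signs, of $2p(N-1)$ indicators of orthants $\{\,\cdot\le x\}$. Each corner $x$ has some $t_i$ as its first coordinate and multiples of $1/N$ as its other coordinates. Every coordinate of $x$ is thus at least $\gamma$ away from the support of the corresponding marginal of $F_0$.

Let $\eta=d(F,F_0)$. If $\eta\ge\gamma$, then (9) holds. Otherwise $F_0(x\pm\eta)=F_0(x)$ at each corner, and (1) gives $|F(x)-F_0(x)|\le\eta$. Consequently
$$2p(N-1)\eta\ge Kb\ge\tfrac12(N-1)N^{p-1}b,$$
which proves (9).

*Step 4: proof of (a).* Let $Z$ be uniform on $M=\lceil4n\delta\rceil$ points of $(0,\delta/2]$. The atoms of $B$ have mass
$$b=\frac{\delta}{2M}\ge\min\Big\{\frac\delta2,\frac1{16n}\Big\}.$$
At least $M(\frac1{2\delta}-3)\ge M/(4\delta)\ge n$ of them lie in $(2\delta,\frac12]$. The first axis has at most $n-1$ interior breakpoints, so one of these atoms, $u$, is not a breakpoint.

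Near $u$, each function $F(\cdot,j/N)$ is a maximum of finitely many polynomials, hence continuous. Letting $t\uparrow u$ in the upper bound from (1) and (7) yields (8). Now (6) and (9) give (a).

*Step 5: proof of (b).* Let $Q=\sup_tB((t,t+4h])$. The measure $B$ is dominated by a $\delta$-periodic measure and agrees with it on $[0,\frac34]$. So the supremum may be taken over $t\in[3\delta,4\delta)$. Averaging over this period gives $Q\ge2h$. Taking $t=4\delta-2h$ gives $Q\ge\frac\delta2\Pr(Z\le2h)$.

Next we show that $\omega(2h)=Q$. For $r=2h$, the two intervals in Definition 2 are disjoint and lie in a common interval of length $4\delta$. They cannot both contain a site coordinate, so $\omega_i(2h)=0$ for $i\ge2$. One of them misses both $\delta$ and $\frac34$, so $\omega_1(2h)\le Q$. Periodicity gives the reverse inequality. If $Z$ has no atoms, then $Q\to0$ as $h\to0$, and $\delta$ is not resonant.

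Each interval $(t,t+4h]$ with $t\in[3\delta,4\delta)$ is covered by five grid intervals inside $[2\delta,\frac12]$. Hence some grid interval $(l,u]$ in this range has $b=B(u)-B(l)\ge Q/5$.

Let $\psi^\nu(F)<\infty$. For each $j$, choose a box with first side $(l,u)$ whose closure contains $(u,j/N)$. The constraint on that box gives
$$F(u,j/N)\le G_0\big((l,j/N)+\delta\big)+\delta .$$
By (7), this is (8). Since $\psi^\nu(F)\ge d(F,F_0)$, the bounds (6) and (9) give (b). ∎

For fixed $\delta\le6^{-m}$, part (a) matches the order $1/n$ of Theorem 4, and part (b) matches the order $h+\omega(2h)$ of Theorem 3. Since $\Pr(Z\le2h)$ can vanish arbitrarily slowly, so can the error on uniform grids at a nonresonant radius. Finally, for $m\ge3$, part (a) excludes any bound $C/n$ with $C$ independent of $\delta$, in contrast with Theorem 1.
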